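\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\Lg}{\mathbf{L}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Op}{\mathsf{Op}}
\newcommand{\SOp}{\mathsf{SOp}}
\newcommand{\Sg}{\mathsf{Sg}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Uniform Lyndon interpolation in fusions]{Uniform Lyndon interpolation transfers to fusions of monotone modal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The uniform Lyndon interpolation property (ULIP) strengthens both uniform interpolation and Lyndon interpolation.
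Su gave a syntactic proof of uniform interpolation for the multi-agent logics $\mathbf{K_n}$, $\mathbf{KD_n}$ and $\mathbf{KT_n}$, and Wolter had shown algebraically that uniform interpolation transfers to fusions of normal modal logics. Neither result keeps track of polarities.
We prove that a fusion of finitely many consistent monotone modal logics, in particular of normal ones, has ULIP if and only if every component has it. The same holds for Lyndon interpolation.
Agents can be forgotten together with literals, and the logic of a forgotten agent need not have any interpolation property.
The uniform interpolant is assembled syntactically from at most exponentially many single-agent interpolants.
Monotonicity cannot be dropped: we construct a non-monotone logic, with infinitely many operators, that has ULIP although its fusion with $\mathbf{K}$ lacks Lyndon interpolation.
\end{abstract}

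\maketitle

\section{Introduction}

A Craig interpolant of a derivable implication $A\to C$ is a formula $I$, written in the variables common to $A$ and $C$, for which $A\to I$ and $I\to C$ are derivable. It is a Lyndon interpolant if, moreover, each variable occurring positively (negatively) in $I$ occurs positively (negatively) in both $A$ and $C$. A logic has the {\sl Lyndon interpolation property (LIP)} if such interpolants always exist.

The {\sl uniform Lyndon interpolation property (ULIP)} asks for an interpolant that does not depend on $C$. Given a formula $A$ and a finite set $P$ of literals, there must be a formula $E$, the {\sl post-interpolant}, such that:
\begin{enumerate}
\item every literal of $E$ is a literal of $A$ and lies outside $P$;
\item $A\to E$ is derivable;
\item $E\to C$ is derivable whenever $A\to C$ is derivable and $C$ has no literal in $P$.
\end{enumerate}
Here the literals of a formula are those of its negation normal form. {\sl Pre-interpolants} are obtained by duality. Reading ``variable'' for ``literal'' gives the weaker {\sl uniform interpolation property (UIP)}.

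Pitts \cite{pitts} proved UIP for intuitionistic logic by analysing proof search. For $\mathbf{K}$ it is due to Ghilardi \cite{ghilardi} and Visser \cite{visser}, and B{\'\i}lkov{\'a} \cite{bilkova} carried the method of Pitts over to $\mathbf{K}$ and $\mathbf{KT}$. The property fails in $\mathbf{S4}$ and $\mathbf{K4}$ \cite{gz,bilkova}. Kurahashi \cite{kurahashi} introduced ULIP and established it for many normal logics with one modality. Akbar Tabatabai, Iemhoff and Jalali \cite{aij} did so for several non-normal logics.

With several agents, Fang, Liu and van Ditmarsch \cite{fang} proved UIP semantically for the usual epistemic systems. Su \cite{su}, whose paper is our starting point, gave a sequent-based algorithm for $\mathbf{K_n}$, $\mathbf{KD_n}$ and $\mathbf{KT_n}$. Distributed knowledge was added by Su \cite{su2}, who also eliminates agent symbols, and by Wang and Fang \cite{wangfang}. Polarities have been treated for particular families: see Lyon \cite{lyon} for LIP in multi-modal logics with converses, and Sierra Miranda and Studer \cite{sms} for ULIP in bimodal provability logics.

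The logics of \cite{su} are {\sl fusions}: each agent has its own logic, and no axiom connects different agents. The closest general result is Wolter's theorem \cite{wolter} that UIP transfers from normal modal logics to their fusion. Craig interpolation transfers as well \cite{kw,wolter}, and Ghilardi and Gianola \cite{gg} proved the transfer of superamalgamation without normality. These proofs use models or algebras. We know of no earlier transfer theorem for LIP or ULIP, even for normal logics. An algebraic characterization of LIP was found only recently by Dvorkin \cite{dvorkin}, who leaves its extension to non-normal logics open.

This paper proves such theorems. Let $\Lg$ be the fusion of finitely many consistent monotone modal logics $\Lg_i$. No completeness theorem or sequent calculus is assumed for them.
\begin{enumerate}[(A)]
\item $\Lg$ has ULIP if and only if every $\Lg_i$ has ULIP. More generally, a set of modal operators and duals of operators can be forgotten, together with arbitrary literals, in $\Lg$ exactly when this is possible in each component. Forgetting an agent altogether requires nothing further of its logic (Theorem \ref{thm:main}, Corollary \ref{cor:iff}).
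\item $\Lg$ has LIP if and only if every $\Lg_i$ has LIP. The interpolant then needs only the agents common to both sides (Theorem \ref{thm:lip}).
\item Both (A) and (B) fail if one component, with infinitely many operators, is allowed to be non-monotone (Theorem \ref{thm:counter}).
\end{enumerate}
Thus the uniform interpolation theorem of \cite{su} is strengthened to cover the polarities of variables and of modalities. Its Lyndon form also extends to $\mathbf{S5_n}$, $\mathbf{KD45_n}$ and mixed systems such as the fusion of $\mathbf{S5}$, $\mathbf{GL}$ and $\mathbf{M}$. The passage from the components to the fusion is purely syntactic, and it costs one exponential however often the agents alternate in the formula.

The usual arguments about fusions replace the subformulas belonging to other agents by variables, and then constrain these variables by complete types. A complete type may contain any subformula negated, so polarities are lost. We guess the truth values of the subformulas one at a time, and abandon the rest of the guess as soon as a step is not permitted. The permissions are recorded by variables that occur only positively, and monotonicity makes an abandoned guess harmless.

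The sections are arranged as follows.
\begin{itemize}
\item Section \ref{sec:syntax} fixes the syntax and the interpolation properties.
\item Section \ref{sec:props} proves a consistency criterion for fusions. Section \ref{sec:main} derives the main theorem from it, and Section \ref{sec:lip} derives the transfer of LIP.
\item Section \ref{sec:examples} applies the main theorem to particular multi-agent logics.
\item Section \ref{sec:counter} gives the non-monotone counterexample.
\end{itemize}

\section{Syntax}
\label{sec:syntax}

Let $\Agt$ be a finite non-empty set of agents. Each agent $i$ has a countable set $\Op_i$ of operators of finite arity, and these sets are pairwise disjoint. The language $\La$ is given by
\[
A::=p\mid\bot\mid\top\mid A\wedge A\mid A\vee A\mid\neg A\mid f(A,\dots,A),
\]
where $p$ ranges over a countably infinite set of variables and $f$ over all operators. The language $\La_i$ uses only the operators in $\Op_i$. A formula is {\sl propositional} if it has no operators, and {\sl modal} if it has the form $f(A_1,\dots,A_r)$. We read $A\to B$ as $\neg A\vee B$. The empty conjunction is $\top$ and the empty disjunction is $\bot$.

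The dual of $f$ is $f^\partial(A_1,\dots,A_r):=\neg f(\neg A_1,\dots,\neg A_r)$, so that $\Box^\partial=\Diamond$. The {\sl signed operators} of $i$ form the set $\SOp_i=\{f,f^\partial: f\in\Op_i\}$. A {\sl signed symbol} is a literal or a signed operator. The symbols $p,\neg p$ are complements of each other, and so are $f,f^\partial$.

The set $\Sg(A)$ contains $p$ (respectively $f$) if this symbol occurs in $A$ under an even number of negations. It contains $\neg p$ (respectively $f^\partial$) if the symbol occurs under an odd number. We write $\Lit(A)$ for the set of literals in $\Sg(A)$, and $\Ag(A)$ for the set of agents with an operator in $A$. For a set $F$ of signed symbols, $A$ is {\sl $F$-free} if $\Sg(A)\cap F=\emptyset$.

A formula is in {\sl negation normal form (NNF)} if it is built from literals, $\bot$ and $\top$ by $\wedge$, $\vee$ and signed operators. Its subformulas are understood with respect to this construction. Thus $\neg p$ has no proper subformula, and the immediate subformulas of $f^\partial(A_1,\dots,A_r)$ are the $A_l$.

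\begin{defn}
A {\sl logic} in one of these languages is a set of formulas that contains the tautologies and is closed under substitution and the rules (MP) and (RE) of Table \ref{table:hilbert}. It is {\sl monotone} if it contains
\[
f(p_1\wedge q_1,\dots,p_r\wedge q_r)\to f(p_1,\dots,p_r)
\]
for each operator $f$ of its language. A formula is {\sl consistent} in a logic if its negation is not derivable, and the logic is consistent if $\top$ is. The {\sl fusion} of logics $\Lg_i$ in $\La_i$ ($i\in\Agt$) is the logic $\Lg$ in $\La$ given by the Hilbert system $\mathsf{H}(\Lg)$.
\end{defn}

\begin{table}[htb]
\caption{Hilbert system $\mathsf{H}(\Lg)$ of the fusion}
\label{table:hilbert}
\begin{tabular}{ll}
\hline
(Ax) & All substitution instances in $\La$ of theorems of the logics $\Lg_i$.\\
(MP) & From $A$ and $A\to B$, infer $B$.\\
(RE) & From $A_l\leftrightarrow B_l$ ($1\le l\le r$), infer $f(A_1,\dots,A_r)\leftrightarrow f(B_1,\dots,B_r)$.\\
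\hline
\end{tabular}
\end{table}

In any logic, each formula $A$ is equivalent to an NNF with the same set $\Sg(A)$. In a monotone logic, every signed operator preserves derivable implications in its arguments. Normal modal logics are monotone, and so are fusions of monotone logics.

\begin{defn}
\label{def:ulip}
Fix a logic and a set $F$ of signed symbols. A formula $E$ is a {\sl post-interpolant of $A$ for $F$} if:
\begin{enumerate}[(i)]
\item $E$ is $F$-free and $\Lit(E)\subseteq\Lit(A)$;
\item $\vdash A\to E$;
\item $\vdash A\to C$ implies $\vdash E\to C$ for every $F$-free formula $C$.
\end{enumerate}
Given a set $O$ of signed operators, the logic has {\sl ULIP$(O)$} if every formula has a post-interpolant for $P\cup O$, for every finite set $P$ of literals. ULIP is ULIP$(\emptyset)$. The logic has {\sl LIP} if, whenever $\vdash A\to C$, there is $I$ with $\vdash A\to I$, $\vdash I\to C$ and $\Lit(I)\subseteq\Lit(A)\cap\Lit(C)$.
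\end{defn}

We put $O_i=O\cap\SOp_i$. The case $O_i=\SOp_i$, in which agent $i$ is forgotten altogether, never presents an obstacle in a monotone component.

\begin{prop}
\label{prop:all}
Every monotone logic in $\La_i$ has ULIP$(\SOp_i)$.
\end{prop}

\begin{proof}
Let $E$ be the conjunction of the clauses over $\Lit(A)\setminus P$ that follow from $A$. Only (iii) needs proof. The formula $C$ is propositional, so it is equivalent to a conjunction of clauses over $\Lit(C)$ without complementary literals. Let $c$ be one of them, so that $\vdash A\to c$. Suppose that a literal $\ell$ of $c$ is not in $\Lit(A)$, and substitute for its variable the constant that makes $\ell$ false. By monotonicity, $A$ implies its own image under this substitution. Hence $A$ implies $c$ with $\ell$ deleted. Repeating this, we reach a subclause of $c$ that is a conjunct of $E$.
\end{proof}

\section{ULIP in Fusions of Monotone Logics}

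Throughout this section, the $\Lg_i$ are consistent monotone logics and $\Lg$ is their fusion.

\subsection{Proof-theoretic properties of fusions}
\label{sec:props}

Write $B^{[1]}=B$ and $B^{[0]}=\neg B$. For a tuple $\alpha=(B_1,\dots,B_n)$ and $a\in\{0,1\}^n$, put $\alpha^{[a]}=\bigwedge_{k\le n}B_k^{[a_k]}$.

\begin{defn}
Tuples $\alpha_i$ of $\La_i$-formulas ($i\in\Agt$), all of length $n$, are {\sl matched} if the set
\[
\{a\in\{0,1\}^n:\alpha_i^{[a]}\text{ is $\Lg_i$-consistent}\}
\]
does not depend on $i$. Equivalently, for every propositional formula $\beta(x_1,\dots,x_n)$, either $\Lg_i\vdash\beta(\alpha_i)$ holds for all $i$ or it holds for none.

An {\sl $i$-translation} is a map $\La\to\La_i$ that commutes with $\bot,\top,\wedge,\vee,\neg$ and with the operators in $\Op_i$.
\end{defn}

The next lemma is a syntactic form of Thomason's argument with countable atomless Boolean algebras \cite{thomason}, which also underlies \cite{wolter}. Its extension step uses the general solution of a Boolean equation, as in Baader, Ghilardi and Tinelli \cite{bgt}.

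\begin{lem}
\label{lem:glue}
Let the $\alpha_i$ be matched tuples of length $n$. For each variable $p$, let $\beta_p(x_1,\dots,x_n)$ be propositional. Then there are $i$-translations $\tau_i$ with $\tau_i(p)=\beta_p(\alpha_i)$ such that:
\begin{enumerate}
\item for all $B_1,\dots,B_r\in\La$, the tuples $(\alpha_i,\tau_iB_1,\dots,\tau_iB_r)$ are matched;
\item if $\Lg\vdash B$, then $\Lg_i\vdash\tau_iB$ for every $i$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that, given matched tuples $\gamma_i$, an agent $j$ and $D_j\in\La_j$, there are $D_i\in\La_i$ ($i\ne j$) such that the tuples $(\gamma_i,D_i)$ are matched. Consider those $a$ for which $\gamma_j^{[a]}$ is consistent. Let $U$ contain those with $\Lg_j\vdash\gamma_j^{[a]}\to D_j$. Let $V$ contain those for which $\gamma_j^{[a]}$ is consistent with $D_j$ and also with $\neg D_j$. Take a variable $q$ not occurring in $\gamma_i$, and put
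\[
D_i=\bigvee_{a\in U}\gamma_i^{[a]}\ \vee\ \Bigl(q\wedge\bigvee_{a\in V}\gamma_i^{[a]}\Bigr).
\]
A consistent $\gamma_i^{[a]}$ implies $D_i$ if $a\in U$, and implies $\neg D_i$ if $a\notin U\cup V$. If $a\in V$, it implies $D_i\leftrightarrow q$. It is then consistent with both $D_i$ and $\neg D_i$, since we may substitute $\top$ or $\bot$ for $q$. So the extended tuples are matched.

Enumerate the modal formulas of $\La$ as $M_1,M_2,\dots$, each after the modal formulas occurring properly inside it. Suppose that $\tau_iM_1,\dots,\tau_iM_{k-1}$ have been defined for all $i$ and extend the $\alpha_i$ to matched tuples. Let $M_k=f(B_1,\dots,B_r)$ with $f\in\Op_j$. The formulas $\tau_jB_l$ are already determined. Put $\tau_jM_k=f(\tau_jB_1,\dots,\tau_jB_r)$, and obtain $\tau_iM_k$ for $i\neq j$ from the first paragraph. This defines the translations. Each $\tau_iB$ is a Boolean combination, the same for all $i$, of entries of $\alpha_i$ and formulas $\tau_iM_k$. This gives (1).

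We prove (2) by induction on derivations in $\mathsf H(\Lg)$. By (1), it suffices at each step to find one agent $j$ with $\Lg_j\vdash\tau_jB$. If $B$ is an instance of a theorem of $\Lg_j$, then so is $\tau_jB$. For (MP) any agent will do. For (RE), take the agent to whom the operator belongs.
\end{proof}

The empty tuples are matched, so $\Lg$ is consistent.

Now let $A$ be in NNF. List its distinct subformulas as $A_1,\dots,A_m$, each after its proper subformulas, so that $A_m=A$. A {\sl string for $A$} is a word $u$ over $\{0,1\}$ of length $|u|\le m$, and $\eps$ is the empty string. Put
\[
t_u=(A_1,\dots,A_{|u|})^{[u]}.
\]
The string $u$ is {\sl consistent} if $t_u$ is $\Lg$-consistent. It {\sl marks} $A_k$ if $k\le|u|$ and $u_k=1$.

\begin{defn}
\label{def:track}
Take distinct variables $z_1,\dots,z_m$. For each string $u\ne\eps$, let $G_u$ be a propositional formula without these variables, called the {\sl guard} of $u$. The {\sl tracking formulas} of $A$ for agent $i$ are the following $\La_i$-formulas. We put $T^i_\eps=\top$. By recursion on $k=1,\dots,m$, for $|u|=k-1$ and $b\in\{0,1\}$, we put
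\begin{align*}
H^i_{k,b}&=\begin{cases}
g(X^i_{k_1},\dots,X^i_{k_r})&\text{if $b=1$ and $A_k=g(A_{k_1},\dots,A_{k_r})$ with $g\in\SOp_i$,}\\
\top&\text{otherwise,}\end{cases}\\
T^i_{ub}&=\begin{cases}
T^i_u\wedge z_k^{[b]}\wedge H^i_{k,b}\wedge G_{ub}&\text{if $ub$ is consistent,}\\
\bot&\text{otherwise,}\end{cases}\\
X^i_k&=\bigvee_{|w|=k-1}T^i_{w1}.
\end{align*}
\end{defn}

Informally, $z_k$ guesses the value of $A_k$. The formula $T^i_u$ says that the guess begins with $u$ and has passed all tests so far, and $X^i_k$ says that an accepted part of the guess marks $A_k$. Note that $T^i_u$ contains $z_l$ only for $l\le|u|$, and $H^i_{k,b}$ contains $z_l$ only for $l<k$.

For $a\in\{0,1\}^m$, let $\hat a$ be $a$ with its trailing zeros deleted.

\begin{prop}
\label{prop:taut}
Let $X^i=(X^i_1,\dots,X^i_m)$. The following are instances of tautologies:
\begin{enumerate}
\item $X^i_k\to z_k\wedge H^i_{k,1}$;
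\item $T^i_u\to(X^i_1,\dots,X^i_{|u|})^{[u]}$;
\item $(X^i)^{[a]}\to T^i_{\hat a}$;
\item $T^i_{\hat a}\wedge\bigwedge_{k>|\hat a|}\neg z_k\to(X^i)^{[a]}$.
\end{enumerate}
\end{prop}

\begin{proof}
Item (1) is immediate. For (2), note that $T^i_u$ implies $T^i_w$ for each prefix $w$ of $u$. So it implies $X^i_k$ when $u_k=1$. When $u_k=0$ it implies $\neg z_k$, and hence $\neg X^i_k$. Item (3) is trivial for $\hat a=\eps$. Otherwise $(X^i)^{[a]}$ implies $X^i_{|\hat a|}$, and by (2) it contradicts every disjunct of this formula other than $T^i_{\hat a}$. Item (4) follows from (1) and (2).
\end{proof}

\begin{prop}
\label{prop:subst}
Let $\sigma$ be a substitution with $\sigma z_l=A_l$ for all $l$, and let $0\le k\le m$. Suppose that $\Lg\vdash t_u\to\sigma G_u$ whenever $0<|u|\le k$. Then $\Lg$ derives
\begin{enumerate}
\item $\sigma T^i_u\leftrightarrow t_u$ for $|u|\le k$;
\item $\sigma X^i_l\leftrightarrow A_l$ for $l\le k$;
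\item $A_l^{[b]}\to\sigma H^i_{l,b}$ for $l\le\min(k+1,m)$.
\end{enumerate}
\end{prop}

\begin{proof}
For each $k$, (2) follows from (1), because $A_l$ is equivalent to $\bigvee_{|w|=l-1}t_{w1}$. Item (3) follows from (2) by (RE). We prove (1) by induction on $k$, the case $k=0$ being trivial. Let $|ub|=k$. If $ub$ is inconsistent, both sides are equivalent to $\bot$. Otherwise the induction hypothesis makes $\sigma T^i_{ub}$ equivalent to $t_{ub}\wedge\sigma H^i_{k,b}\wedge\sigma G_{ub}$. The last two conjuncts follow from $t_{ub}$, by (3) for $k-1$ and by assumption.
\end{proof}

Let $B$ be a second formula in NNF, with subformulas $B_1,\dots,B_n=B$. Its strings are denoted by $v$. The objects corresponding to $t_u,z_k,G_u,T^i_u,X^i_k$ are denoted by $s_v,z'_l,G'_v,S^i_v,Y^i_l$. The variables $z_k,z'_l$ are all distinct, and none of them occurs in a guard of $A$ or of $B$.

\begin{lem}[Consistency criterion]
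\label{lem:criterion}
Let $R$ be a set of pairs $(u,v)$ of strings for $A$ and $B$ such that:
\begin{enumerate}[(a)]
\item for all $i,u,v$, the formula $T^i_u\wedge S^i_v$ is $\Lg_i$-consistent if and only if $(u,v)\in R$;
\item if $(u,v)\in R$ and $u$ marks a literal, then $v$ does not mark its complement.
\end{enumerate}
If there is $(u,v)\in R$ such that $u$ marks $A$ and $v$ marks $B$, then $A\wedge B$ is $\Lg$-consistent.
\end{lem}

\begin{proof}
Let $\alpha_i=(X^i_1,\dots,X^i_m,Y^i_1,\dots,Y^i_n)$. For $a\in\{0,1\}^m$ and $c\in\{0,1\}^n$ we have
\begin{equation}
\label{eq:patterns}
\alpha_i^{[ac]}\text{ is $\Lg_i$-consistent}\iff(\hat a,\hat c)\in R.
\end{equation}
From left to right, use Proposition \ref{prop:taut}(3) and (a). Conversely, let $T^i_{\hat a}\wedge S^i_{\hat c}$ be consistent. It contains no $z_k$ with $k>|\hat a|$ and no $z'_l$ with $l>|\hat c|$. So it is consistent with the negations of all these variables, and Proposition \ref{prop:taut}(4) applies.

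By \eqref{eq:patterns} the tuples $\alpha_i$ are matched. Apply Lemma \ref{lem:glue} with
\[
\tau_i(p)=\bigvee\{X^i_k:A_k=p\}\vee\bigvee\{Y^i_l:B_l=p\}.
\]
We show by induction on $k$ that $\Lg_i\vdash X^i_k\to\tau_iA_k$ for all $i$. Observe that by (a), both strings of a pair in $R$ are consistent.
\begin{itemize}
\item If $A_k$ is $\top$ or a variable, the claim is immediate.
\item Let $A_k=\bot$. No consistent string marks $\bot$, so $\Lg_i\vdash\neg X^i_k$.
\item Let $A_k=\neg p$. If $(u,v)\in R$ and $u$ marks $\neg p$, then $u$ does not mark $p$ by consistency, and $v$ does not mark $p$ by (b). So $X^i_k\wedge\tau_i(p)$ is inconsistent by \eqref{eq:patterns}.
\item Let $A_k=A_{k_1}\circ A_{k_2}$ with $\circ\in\{\wedge,\vee\}$. A consistent string marking $A_k$ marks both conjuncts, or at least one disjunct. By Proposition \ref{prop:taut}(2), $\Lg_i\vdash X^i_k\to X^i_{k_1}\circ X^i_{k_2}$, and the induction hypothesis applies.
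\item Let $A_k=g(A_{k_1},\dots,A_{k_r})$ with $g\in\SOp_j$. In $\Lg_j$, the formula $X^j_k$ implies $g(X^j_{k_1},\dots,X^j_{k_r})$ by Proposition \ref{prop:taut}(1). By monotonicity and the induction hypothesis, it implies $g(\tau_jA_{k_1},\dots,\tau_jA_{k_r})=\tau_jA_k$. Lemma \ref{lem:glue}(1) carries the implication over to every other agent.
\end{itemize}
Symmetrically, $\Lg_i\vdash Y^i_l\to\tau_iB_l$. The last assumption of the lemma, together with (a), makes $X^i_m\wedge Y^i_n$ consistent. Hence $\tau_i(A\wedge B)$ is $\Lg_i$-consistent, and Lemma \ref{lem:glue}(2) gives $\Lg\nvdash\neg(A\wedge B)$.
\end{proof}

\subsection{Main theorem for fusions}
\label{sec:main}

\begin{defn}
\label{def:E}
Suppose that each $\Lg_i$ has ULIP$(O_i)$. Let $P$ be a finite set of literals, $F=P\cup O$, and $A$ a formula, which we put into NNF. Take as guards new distinct variables $G_u=y_u$, and let $Z=\{z_k,\neg z_k:k\le m\}$.

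Suppose that $|u|=k-1$ and that $A_k$ begins with a signed operator of agent $i$. Choose, in $\Lg_i$, a post-interpolant
\[
J_u\quad\text{of}\quad T^i_u\wedge H^i_{k,1}\quad\text{for}\quad Z\cup O_i .
\]
In $T^i_u\wedge H^i_{k,1}$ the variable $y_w$ occurs only positively, and only if $|w|<k$. Therefore
\begin{equation}
\label{eq:J}
\Lit(J_u)\subseteq\{y_w:0<|w|<k\}.
\end{equation}
Put $\E_\eps=\top$. For $|ub|=k$, define $\E_{ub}$ by the first applicable line of the following table. In line 3, each $y_w$ is replaced by $\E_w$, which is already defined by \eqref{eq:J}.
\[
\begin{array}{|c|l|l|}
\hline
&\text{condition}&\E_{ub}\text{ equals}\\
\hline
1&ub\text{ is inconsistent}&\bot\\
2&b=1\text{ and $A_k$ is a literal outside $P$}&\E_u\wedge A_k\\
3&b=1\text{ and $A_k$ begins with a signed operator}&\E_u\wedge J_u[y_w/\E_w]_w\\
4&\text{otherwise}&\E_u\\
\hline
\end{array}
\]
Finally, $\E_F(A)=\bigvee_{|u|=m-1}\E_{u1}$.
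\end{defn}

\begin{ex}
Let $\Lg_1=\mathbf K$, $\Lg_2=\mathbf{S4}$, $F=\{\Box_2,\Diamond_2\}$ and $A=\Diamond_1\Box_2p$. The list of subformulas is $p,\Box_2p,A$, and the inconsistent strings are those beginning with $01$. We compute up to equivalence. First, $\E_0=\E_{00}=\top$ and $\E_1=\E_{10}=p$. Next, $J_1$ is a post-interpolant of $z_1\wedge y_1\wedge\Box_2(z_1\wedge y_1)$ without modalities, so $J_1=y_1$ and $\E_{11}=p$. For agent $1$ we have $X^1_2=z_1\wedge y_1\wedge z_2\wedge y_{11}$. For $u\in\{00,10,11\}$ this gives
\[
J_u=y_{u_1}\wedge y_u\wedge\Diamond_1(y_1\wedge y_{11}),\qquad\E_{u1}=\E_u\wedge\Diamond_1p,
\]
where $u_1$ is the first bit of $u$. Hence $\E_F(A)=\Diamond_1p$.
\end{ex}

\begin{thm}
\label{thm:main}
Let $\Lg$ be the fusion of consistent monotone logics $\Lg_i$, and let $O$ be a set of signed operators such that each $\Lg_i$ has ULIP$(O_i)$. Let $A\in\La$, let $P$ be a finite set of literals, and put $F=P\cup O$. Then:
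\begin{enumerate}[(i)]
\item $\E_F(A)$ is $F$-free, $\Lit(\E_F(A))\subseteq\Lit(A)$ and $\Ag(\E_F(A))\subseteq\Ag(A)$;
\item $\Lg\vdash A\to\E_F(A)$;
\item if $C$ is $F$-free and $\Lg\vdash A\to C$, then $\Lg\vdash\E_F(A)\to C$.
\end{enumerate}
\end{thm}

\begin{proof}
Each $\E_u$ has the properties in (i), by induction on $|u|$. In line 3, the formula $J_u$ is an $O_i$-free formula of $\La_i$ with $i\in\Ag(A)$, and by \eqref{eq:J} all its variables are replaced, at positive positions only.

Let $\sigma$ be the substitution with $\sigma z_k=A_k$ and $\sigma y_u=\E_u$. For (ii) it suffices to show
\begin{equation}
\label{eq:sound}
\Lg\vdash t_u\to\E_u\quad\text{for all strings }u.
\end{equation}
We use induction on the length, and only line 3 needs an argument. Let $|u1|=k$. By the induction hypothesis, Proposition \ref{prop:subst} applies with $k-1$. So $t_{u1}$ implies $\sigma(T^i_u\wedge H^i_{k,1})$, and hence $\sigma J_u$. It also implies $t_u$, and hence $\E_u$.

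For (iii), let $B$ be an NNF of $\neg C$. Take new variables $z'_l$, and extend $\sigma$ by $\sigma z'_l=B_l$.

\smallskip
\noindent{\it Claim.} Let $N\in\La_i$ be $(Z\cup O_i)$-free. If $\Lg_i\vdash T^i_u\to N$, then $\Lg\vdash\E_u\to\sigma N$.
\smallskip

We prove this for all $N$ by induction on the string. For $\eps$, the formula $N$ is a theorem of $\Lg_i$, so $\Lg\vdash\sigma N$. For an inconsistent string the claim is trivial. Let $ub$ be consistent and of length $k$, and suppose $\Lg_i\vdash T^i_{ub}\to N$. The variable $z_k$ does not occur in $T^i_u$, $H^i_{k,b}$ or $N$. Substituting for it the constant that makes $z_k^{[b]}$ true, we obtain
\[
\Lg_i\vdash T^i_u\wedge H^i_{k,b}\to N',\qquad\text{where }N'=\neg y_{ub}\vee N.
\]
The formula $N'$ is again $(Z\cup O_i)$-free. There are two cases.
\begin{itemize}
\item Suppose that $b=1$ and $A_k$ begins with a signed operator of $i$. Then $\Lg_i\vdash J_u\to N'$, and so $\Lg\vdash\sigma J_u\to\sigma N'$.
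\item Otherwise $H^i_{k,b}=\top$, and $\Lg\vdash\E_u\to\sigma N'$ by the induction hypothesis.
\end{itemize}
In both cases $\E_{ub}$ implies $\sigma N'=\neg\E_{ub}\vee\sigma N$, and therefore it implies $\sigma N$. This proves the claim.

Define a relation and guards for $B$ by
\[
R=\{(u,v):\E_u\wedge s_v\text{ is $\Lg$-consistent}\},\qquad
G'_v=\bigwedge\{\neg y_u:u\ne\eps,\ (u,v)\notin R\}.
\]
Then $\Lg\vdash s_v\to\sigma G'_v$, so $\Lg\vdash\sigma S^i_v\leftrightarrow s_v$ by Proposition \ref{prop:subst}. We check the hypotheses of Lemma \ref{lem:criterion}.

For (a), suppose first that $(u,v)\notin R$. If $u$ or $v$ is inconsistent, then $T^i_u$ or $S^i_v$ is $\bot$. If both are consistent, then $u\ne\eps$ because $\E_\eps=\top$, and $v\ne\eps$ by \eqref{eq:sound}. So $T^i_u$ implies $y_u$, while $S^i_v$ implies $\neg y_u$. In each case $T^i_u\wedge S^i_v$ is inconsistent.

Conversely, suppose that $\Lg_i\vdash T^i_u\to\neg S^i_v$. Every signed operator in $\Sg(S^i_v)$ belongs to $\Sg(B)$, so every signed operator in $\Sg(\neg S^i_v)$ belongs to $\Sg(C)$. Also, no $z_k$ occurs in $S^i_v$. Thus $\neg S^i_v$ is $(Z\cup O_i)$-free. The claim gives $\Lg\vdash\E_u\to\neg s_v$, that is, $(u,v)\notin R$.

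For (b), suppose that $u$ marks a literal $\ell$ and $v$ marks its complement. Then $\ell\in\Lit(C)$, so $\ell\notin P$. Since $\E_u$ implies $\E_w$ for each prefix $w$ of $u$, lines 1 and 2 show that $\E_u$ implies $\ell$. Hence $(u,v)\notin R$.

Finally, assume $\Lg\nvdash\E_F(A)\to C$. Then $\E_F(A)\wedge B$ is consistent, so $\E_{u1}\wedge s_{v1}$ is consistent for some $u,v$ with $|u|=m-1$ and $|v|=n-1$. By Lemma \ref{lem:criterion}, $A\wedge B$ is consistent. This means $\Lg\nvdash A\to C$.
\end{proof}

The construction never interpolates a formula that contains an earlier interpolant, and this limits its cost. By the {\sl size} of a formula we mean the number of nodes and edges in its representation with shared subformulas.

\begin{cor}
\label{cor:size}
In Theorem \ref{thm:main}, let $A$ have length $n$.
\begin{enumerate}
\item $\E_F(A)$ is built from at most $2^{O(n)}$ post-interpolants in the components, each for a formula of size $2^{O(n)}$.
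\item Suppose that in the components, formulas of size $s$ have the required post-interpolants of size at most $h(s)$, where $h\geq1$ is non-decreasing. Then $\E_F(A)$ can be taken of size $2^{O(n)}\cdot h(2^{O(n)})$.
\item If the sets $\Op_i$ are finite, the $\Lg_i$ are decidable and their post-interpolants are computable, then $\E_F(A)$ is computable from $A$ and $P$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $m=O(n)$, and there are fewer than $2^{m+1}$ strings. For a fixed agent, each string adds a bounded number of nodes and edges to the tracking formulas, and the $H^i_{k,b}$ add $O(n)$ in total. This gives (1). With sharing, $\E_F(A)$ needs one copy of each $J_u$ and a bounded number of further nodes per string, which gives (2). For (3) it remains to decide which strings are consistent. This is possible because a fusion of decidable logics closed under (RE) is decidable \cite{bgt}.
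\end{proof}

For the converse of the main theorem we must remove the other agents from an interpolant without disturbing polarities. This is the only argument of the section that uses algebras.

\begin{lem}
\label{lem:project}
For each agent $i$ and each $E\in\La$, there is $E'\in\La_i$ with $\Sg(E')\subseteq\Sg(E)$ and the following property. For all $D\in\La_i$, if $\Lg\vdash D\to E$ then $\Lg_i\vdash D\to E'$, and if $\Lg\vdash E\to D$ then $\Lg_i\vdash E'\to D$.
\end{lem}

\begin{proof}
We may assume that there are other agents. Their fusion $\Lg'$ is consistent and monotone. Identify the Lindenbaum algebras of $\Lg_i$ and $\Lg'$ with the algebras of clopen sets of their Stone spaces $U$ and $V$. Write $[D]\subseteq U$ for the set given by $D\in\La_i$.

Any finitely many clopen subsets of $U\times V$ can be written as $W_l=\bigcup_t W_{l,t}\times V_t$, where the $V_t$ form one finite partition of $V$ into non-empty clopen sets and the $W_{l,t}$ are clopen. For $f\in\Op_i$ put
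\[
f(W_1,\dots,W_r)=\bigcup_t f(W_{1,t},\dots,W_{r,t})\times V_t.
\]
Thus $f$ acts separately on each section $W^y=\{x:(x,y)\in W\}$. Let the other operators act in the same way on the sections in the other direction. The resulting algebra of clopen sets validates $\Lg_i$ and $\Lg'$, as one sees section by section. Hence it validates $\Lg$. Under the valuation $\|p\|=[p]\times V$ we have $\|D\|=[D]\times V$ for all $D\in\La_i$.

Since $V\neq\emptyset$, it now suffices to show that for $E$ in NNF and $y\in V$, we have $\|E\|^y=[E']$ for some $E'\in\La_i$ with $\Sg(E')\subseteq\Sg(E)$. We use induction on $E$. The only case that is not immediate is $E=g(E_1,\dots,E_r)$ with $g\notin\SOp_i$. By the induction hypothesis, $\|E_l\|=\bigcup_t[E_{l,t}]\times V_t$ with $\Sg(E_{l,t})\subseteq\Sg(E_l)$. Then $x\in\|E\|^y$ if and only if
\[
y\in g\Bigl(\bigcup\{V_t:x\in[E_{1,t}]\},\dots,\bigcup\{V_t:x\in[E_{r,t}]\}\Bigr).
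\]
For fixed $y$, this is a monotone Boolean function of the statements $x\in[E_{l,t}]$. So $E'$ can be built from the $E_{l,t}$, $\bot$ and $\top$ by $\wedge$ and $\vee$.
\end{proof}

\begin{cor}
\label{cor:iff}
Let $\Lg$ be the fusion of consistent monotone logics $\Lg_i$.
\begin{enumerate}
\item For every set $O$ of signed operators, $\Lg$ has ULIP$(O)$ if and only if each $\Lg_i$ has ULIP$(O_i)$.
\item For $\mathsf{G}\subseteq\Agt$, the logic $\Lg$ has ULIP$(\bigcup_{i\in\mathsf G}\SOp_i)$ if and only if $\Lg_i$ has ULIP for every $i\notin\mathsf G$.
\item $\Lg$ has ULIP if and only if every $\Lg_i$ has ULIP.
\end{enumerate}
\end{cor}

\begin{proof}
One direction of (1) is Theorem \ref{thm:main}. For the other, let $E$ be a post-interpolant in $\Lg$ of $A\in\La_i$ for $P\cup O$. The formula $E'$ of Lemma \ref{lem:project} is then a post-interpolant in $\Lg_i$ of $A$ for $P\cup O_i$. Item (2) follows from (1) and Proposition \ref{prop:all}, and (3) is the case $\mathsf G=\emptyset$.
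\end{proof}

\subsection{Lyndon interpolation for fusions}
\label{sec:lip}

The same criterion, with different guards, handles components such as $\mathbf{S4}$ that have LIP but not ULIP.

\begin{thm}
\label{thm:lip}
Let $\Lg$ be the fusion of consistent monotone logics $\Lg_i$, and let $\Lg\vdash A\to C$. Suppose that $\Lg_i$ has LIP for every $i\in\Ag(A)\cap\Ag(C)$. Then there is $I$ such that $\Lg\vdash A\to I$, $\Lg\vdash I\to C$ and
\begin{equation}
\label{eq:shared}
\Lit(I)\subseteq\Lit(A)\cap\Lit(C),\qquad\Ag(I)\subseteq\Ag(A)\cap\Ag(C).
\end{equation}
Moreover, $\Lg$ has LIP if and only if every $\Lg_i$ has LIP.
\end{thm}

\begin{proof}
Put $A$ into NNF, and let $B$ be an NNF of $\neg C$. A {\sl separator} of $(u,v)$ is a formula $I$ that satisfies \eqref{eq:shared}, $\Lg\vdash t_u\to I$ and $\Lg\vdash I\to\neg s_v$. Let $R$ be the set of pairs without a separator. For each $(u,v)\notin R$, choose a separator $I_{u,v}$ and a new variable $y_{u,v}$. Take the guards
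\[
G_u=\bigwedge_{v:\,(u,v)\notin R}y_{u,v},\qquad G'_v=\bigwedge_{u:\,(u,v)\notin R}\neg y_{u,v}.
\]
Let $\sigma z_k=A_k$, $\sigma z'_l=B_l$ and $\sigma y_{u,v}=I_{u,v}$. By Proposition \ref{prop:subst}, $\Lg$ derives $\sigma T^i_u\leftrightarrow t_u$ and $\sigma S^i_v\leftrightarrow s_v$.

We check condition (a) of Lemma \ref{lem:criterion}. Let $(u,v)\notin R$. If one of the strings is inconsistent, so is $T^i_u\wedge S^i_v$. Otherwise both strings are non-empty, since $t_u\wedge s_v$ is inconsistent. Then $T^i_u\wedge S^i_v$ implies $y_{u,v}\wedge\neg y_{u,v}$.

Conversely, let $\Lg_i\vdash T^i_u\to\neg S^i_v$. We find an interpolant $J$ of this implication in $\Lg_i$ whose literals are all unnegated $y$-variables, and which is propositional unless $i\in\Ag(A)\cap\Ag(C)$.
\begin{itemize}
\item If $i\in\Ag(A)\cap\Ag(C)$, use LIP of $\Lg_i$.
\item If $i\notin\Ag(C)$, then $S^i_v$ is propositional. By Proposition \ref{prop:all}, take a post-interpolant of $T^i_u$ for $\{z_k,\neg z_k:k\le m\}\cup\SOp_i$.
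\item If $i\notin\Ag(A)$, then $T^i_u$ is propositional. Take the negation of a post-interpolant of $S^i_v$ for $\{z'_l,\neg z'_l:l\le n\}\cup\SOp_i$.
\end{itemize}
Then $\sigma J$ is a separator of $(u,v)$, so $(u,v)\notin R$.

Condition (b) holds because a literal marked by $u$, whose complement is marked by $v$, is itself a separator. As $A\wedge B$ is inconsistent, Lemma \ref{lem:criterion} shows that $I_{u,v}$ exists whenever $u$ marks $A$ and $v$ marks $B$. With $u$ and $v$ ranging over these strings, $A$ is equivalent to $\bigvee_ut_u$ and $C$ to $\bigwedge_v\neg s_v$. So $I=\bigvee_u\bigwedge_vI_{u,v}$ is as required.

In particular, LIP passes from the components to $\Lg$. It passes back by Lemma \ref{lem:project}.
\end{proof}

\section{ULIP in $\mathbf{K_n}$, $\mathbf{KD_n}$, $\mathbf{KT_n}$ and Mixed Logics}
\label{sec:examples}

In this section each agent has one unary operator. For the three logics underlying \cite{su}, a box and its diamond can be forgotten separately. The proof is a routine variation of B{\'\i}lkov{\'a}'s algorithm \cite{bilkova}. For $\mathbf K$, forgetting only the box is closely related to the elimination of refinement quantifiers \cite{rml}.

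\begin{prop}
\label{prop:kdt}
Each of $\mathbf K$, $\mathbf{KD}$, $\mathbf{KT}$ has ULIP$(O)$ for every $O\subseteq\{\Box,\Diamond\}$, with computable post-interpolants.
\end{prop}

\begin{proof}
We identify a finite set $\Gamma$ of NNF formulas with its conjunction, and put $\Gamma^\Box=\{B:\Box B\in\Gamma\}$. Call $\Gamma$ {\sl saturated} if it contains both conjuncts of each of its conjunctions, contains a disjunct of each of its disjunctions, and, for $\mathbf{KT}$, includes $\Gamma^\Box$. We use the standard tableau criterion. A saturated $\Gamma$ is consistent if and only if:
\begin{enumerate}
\item it contains neither $\bot$ nor complementary literals;
\item $\Gamma^\Box\cup\{B\}$ is consistent for every $\Diamond B\in\Gamma$;
\item for $\mathbf{KD}$, the set $\Gamma^\Box$ is consistent.
\end{enumerate}
(For sufficiency, put a new root, reflexive for $\mathbf{KT}$, below models of these sets.) A {\sl saturation} of $\Gamma$ is a consistent saturated superset of $\Gamma$ consisting of subformulas of its members. Every $\Gamma$ is equivalent to the disjunction of its saturations.

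Fix $F=P\cup O$, and put $E(\emptyset)=\top$. For $\Gamma\neq\emptyset$, let $E(\Gamma)$ be the disjunction, over all saturations $\Delta$ of $\Gamma$, of the conjunction $D_\Delta$ of the following formulas:
\begin{itemize}
\item the literals in $\Delta\setminus P$;
\item if $\Box\notin O$, the formula $\Box E(\Delta^\Box)$;
\item if $\Diamond\notin O$, the formulas $\Diamond E(\Delta^\Box\cup\{B\})$ for $\Diamond B\in\Delta$, and for $\mathbf{KD}$ also $\Diamond E(\Delta^\Box)$.
\end{itemize}
Each recursive call is on the empty set or on a set of smaller modal depth. Conditions (i) and (ii) of Definition \ref{def:ulip} follow by induction along this recursion.

For (iii) we show the following by the same induction. If $\Pi$ is a finite set of NNF formulas, $\neg\bigwedge\Pi$ is $F$-free and $\{E(\Gamma)\}\cup\Pi$ is consistent, then $\Gamma\cup\Pi$ is consistent. This is trivial for $\Gamma=\emptyset$. Otherwise choose saturations $\Delta$ of $\Gamma$ and $\Theta$ of $\Pi$ such that $\{D_\Delta\}\cup\Theta$ is consistent. We verify (1)--(3) for the saturated set $\Delta\cup\Theta$.

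A literal of $\Delta$ whose complement lies in $\Theta$ would be outside $P$, and hence a conjunct of $D_\Delta$. This is impossible, so (1) holds.

Let $\Diamond B\in\Theta$. Then $\Box\notin O$, so $\{E(\Delta^\Box),B\}\cup\Theta^\Box$ is consistent. By the induction hypothesis, so is $\Delta^\Box\cup\Theta^\Box\cup\{B\}$.

Let $\Diamond B\in\Delta$. If $\Diamond\in O$, then $\Theta^\Box=\emptyset$, and the consistency of $\Delta$ suffices. If $\Diamond\notin O$, then $\{E(\Delta^\Box\cup\{B\})\}\cup\Theta^\Box$ is consistent, and the induction hypothesis applies. This proves (2). The same two cases with $B$ omitted prove (3).
\end{proof}

\begin{cor}
\label{cor:kn}
Every fusion of copies of $\mathbf K$, $\mathbf{KD}$ and $\mathbf{KT}$ has ULIP$(O)$ for every set $O$ of boxes and diamonds, with computable post-interpolants.
\end{cor}

\begin{proof}
Combine Proposition \ref{prop:kdt}, Theorem \ref{thm:main} and Corollary \ref{cor:size}(3).
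\end{proof}

The sequent form of UIP proved in \cite{su} is the case $F=\{p,\neg p\}$, with the same logic for all agents. Indeed, put $\mathcal A_p(\Gamma;\Delta)=\neg\E_F(\bigwedge\Gamma\wedge\neg\bigvee\Delta)$. Theorem \ref{thm:main}(ii) gives $\Gamma,\mathcal A_p(\Gamma;\Delta)\Rightarrow\Delta$. If $p$ does not occur in $\Pi,\Lambda$, then (iii) with $C=\bigwedge\Pi\to\bigvee\Lambda$ leads from $\Pi,\Gamma\Rightarrow\Delta,\Lambda$ to $\Pi\Rightarrow\mathcal A_p(\Gamma;\Delta),\Lambda$.

For other components we quote known results. Kurahashi \cite{kurahashi} proved ULIP for
\[
\mathbf K,\ \mathbf{KD},\ \mathbf{KT},\ \mathbf{KB},\ \mathbf{KDB},\ \mathbf{KTB},\ \mathbf{K5},\ \mathbf{KD5},\ \mathbf{K45},\ \mathbf{KD45},\ \mathbf{KB5},\ \mathbf{S5},\ \mathbf{GL},\ \mathbf{Grz},
\]
and showed that it fails for $\mathbf{K4}$, $\mathbf{KD4}$ and $\mathbf{S4}$. The monotone non-normal logics $\mathbf M$, $\mathbf{MN}$ and $\mathbf{MC}$ have ULIP by \cite{aij}.

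\begin{cor}
Let each agent have one of these twenty logics, let $\Lg$ be the fusion, and let $\mathsf G\subseteq\Agt$. Then $\Lg$ has ULIP$(\{\Box_i,\Diamond_i:i\in\mathsf G\})$ if and only if $\mathsf G$ contains every agent whose logic is $\mathbf{K4}$, $\mathbf{KD4}$ or $\mathbf{S4}$.
\end{cor}

\begin{proof}
Apply Corollary \ref{cor:iff}(2).
\end{proof}

\section{Monotonicity and ULIP}
\label{sec:counter}

Definition \ref{def:ulip} also makes sense for logics that are not monotone. For example, the least logic $\mathbf E$ with one unary operator has ULIP in this sense \cite{aij}. We show that the transfer theorems do not extend to all such logics.

Let $\Omega$ be the set of subsets of $\{1,2,3,4\}$. We identify its members with the valuations of $p_1,\dots,p_4$, and with the corresponding conjunctions of four literals. For $\Sigma,\Sigma'\subseteq\Omega$, write $\Sigma\preceq\Sigma'$ if every member of $\Sigma$ is included in a member of $\Sigma'$, and every member of $\Sigma'$ includes a member of $\Sigma$. Let $Q$ be the poset of equivalence classes $[\Sigma]$ of this preorder, with a new least and a new greatest element added. The following configuration is familiar from the theory of Plotkin's powerdomain \cite{plotkin}.

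\begin{lem}
\label{lem:bowtie}
Let
\begin{align*}
\Sigma_1&=\{\{1\},\{2\}\},&\Sigma_2&=\{\{3\},\{4\}\},\\
\Sigma_3&=\{\{1,3\},\{2,4\}\},&\Sigma_4&=\{\{1,4\},\{2,3\}\}.
\end{align*}
Then $\Sigma_1,\Sigma_2\preceq\Sigma_3,\Sigma_4$, but no $q\in Q$ satisfies $[\Sigma_1],[\Sigma_2]\le q\le[\Sigma_3],[\Sigma_4]$.
\end{lem}

\begin{proof}
The four inequalities are immediate. Such a $q$ would be $[\Sigma]$ for some non-empty $\Sigma$. A member of $\Sigma$ would meet both $\{1,2\}$ and $\{3,4\}$. It would also lie in the intersection of a member of $\Sigma_3$ with a member of $\Sigma_4$, which is a singleton.
\end{proof}

We shall use the following observation twice. Suppose that some coordinates of $\{0,1\}^r$ are grouped into disjoint pairs. Call a vector {\sl proper} if it has exactly one $1$ in each pair. Then every order-preserving map from the proper vectors to $Q$ extends to an order-preserving map on $\{0,1\}^r$. Indeed, send a vector to the greatest element if one of its pairs is $(1,1)$, and send the remaining improper vectors to the least element.

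\begin{defn}
Take an $r$-ary operator $g_\varphi$ for each $r\geq0$ and each order-preserving $\varphi:\{0,1\}^r\to Q$. For a formula $B$ in this language, let $B^\circ$ result from replacing its outermost modal subformulas by $\bot$. The {\sl content} of $g_\varphi(B_1,\dots,B_r)$ is the map $c$ from propositional valuations to $Q$ given by
\[
c(\theta)=\varphi(\theta(B_1^\circ),\dots,\theta(B_r^\circ)).
\]
Take a new propositional letter $x_c$ for each content $c$. Let $B^*$ result from $B$ by replacing each outermost modal subformula by the letter of its content. We define
\[
\mathbf N=\{B:B^*\text{ is a tautology}\}.
\]
\end{defn}

\begin{prop}
\label{prop:N}
$\mathbf N$ is a consistent logic with ULIP.
\end{prop}

\begin{proof}
Clearly $\mathbf N$ contains the tautologies, omits $\neg\top$ and is closed under (MP). If $B^*\leftrightarrow D^*$ is a tautology, then so is $B^\circ\leftrightarrow D^\circ$, and this gives (RE). For a substitution $\sigma$ and a modal formula $M$, the content of $\sigma M$ depends only on $\sigma$ and the content of $M$. So $(\sigma B)^*$ is a substitution instance of $B^*$, and $\mathbf N$ is closed under substitution.

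Let $c$ be a content. Let $\Lit(c)$ consist of the literals $\ell$ for which $c(\theta')\not\le c(\theta)$ for some $\theta,\theta'$, where $\theta'$ arises from $\theta$ by changing $\ell$ from false to true. If $M$ has content $c$, then $\Lit(c)\subseteq\Lit(M)$, since the maps $\varphi$ preserve order.

Conversely, some modal formula $M_c$ with content $c$ has $\Lit(M_c)=\Lit(c)$. To see this, list $\Lit(c)$ as $\ell_1,\dots,\ell_r$ and pair the complementary literals. By antisymmetry of $Q$, the map $c$ depends only on the variables of these literals. It can therefore be viewed as a map on proper vectors. Two comparable proper vectors differ only at literals whose complements are outside $\Lit(c)$, so this map preserves order. Extend it to an order-preserving $\psi$ on $\{0,1\}^r$, and put $M_c=g_\psi(\ell_1,\dots,\ell_r)$.

Put $V(x_c)=\Lit(M_c)$ and $V(\neg x_c)=\Lit(\neg M_c)$, and put $V(\ell)=\{\ell\}$ for an ordinary literal $\ell$. For every formula $B$ and every $\lambda\in\Lit(B^*)$, we then have $V(\lambda)\subseteq\Lit(B)$. Given $A$ and $P$, let
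\[
P'=\{\lambda\in\Lit(A^*):V(\lambda)\cap P\ne\emptyset\}.
\]
Let $D$ be a post-interpolant of $A^*$ for $P'$ in classical propositional logic, which exists by Proposition \ref{prop:all} with no operators. Obtain $E$ from $D$ by replacing each $x_c$ with $M_c$. Then $E^*=D$ and $\Lit(E)\subseteq\Lit(A)\setminus P$. If $C$ is $P$-free, then $C^*$ is $P'$-free. Hence $E$ is a post-interpolant of $A$ for $P$.
\end{proof}

\begin{thm}
\label{thm:counter}
The logics $\mathbf N$ and $\mathbf K$ have ULIP, but their fusion has neither LIP nor ULIP.
\end{thm}

\begin{proof}
The first statement is given by Propositions \ref{prop:N} and \ref{prop:kdt}. ULIP implies LIP, by taking $P=\Lit(A)\setminus\Lit(C)$, so it suffices to refute LIP in the fusion.

Fix $j\in\{1,2,3,4\}$. Let $\pi$ range over the eight complete conjunctions of literals in the three variables other than $p_j$. Let $\gamma_j$ be the tuple of length $32$ that lists, for each $\pi$, the formulas
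\[
\Diamond\pi,\qquad\neg\Diamond\pi,\qquad\Diamond(\pi\wedge p_j),\qquad\Box(\pi\to p_j).
\]
Pair the first two coordinates of each block. For a proper vector $x$, let $\Sigma(x)\subseteq\Omega$ consist of $\pi\wedge p_j^{[d]}$ and $\pi\wedge p_j^{[e]}$, for each $\pi$ whose block in $x$ has the form $(1,0,d,e)$. The map $x\mapsto[\Sigma(x)]$ preserves order. Extend it to an order-preserving $\varphi_j:\{0,1\}^{32}\to Q$, and put $C_j=g_{\varphi_j}(\gamma_j)$. Then $\neg p_j\notin\Lit(C_j)$.

In $\mathbf K$, the block of $\pi$ is equivalent, entry by entry, to $(q_0\vee q_1,\ \neg(q_0\vee q_1),\ q_1,\ \neg q_0)$, where $q_b=\Diamond(\pi\wedge p_j^{[b]})$. Rewrite $\gamma_j$ in this way, and treat the sixteen formulas $\Diamond\nu$ ($\nu\in\Omega$) as variables. If exactly those with $\nu\in\Sigma$ are true, then $\gamma_j$ evaluates to a proper vector $x$ with $\Sigma(x)=\Sigma$. So the resulting content is $\Sigma\mapsto[\Sigma]$, whatever $j$ is. By (Ax) and (RE), the formulas $C_1,\dots,C_4$ are equivalent in the fusion.

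Assume that the fusion has LIP. An interpolant between equivalent formulas is equivalent to both. Interpolating successively with $C_2$, $C_3$ and $C_4$, we obtain a formula $I$ equivalent to $C_1$ with $\Lit(I)\subseteq\{p_1,p_2,p_3,p_4\}$.

Let $W=\Omega\cup\{w_\Sigma:\Sigma\subseteq\Omega\}$, and add one more point $o$. The successors of $w_\Sigma$ are the members of $\Sigma$, and the other points have no successors. This interprets $\Box$. Make $p_j$ true exactly at those $\nu\in\Omega$ that contain $j$. For $w\in W$, let $c_0(w)\in Q$ be the class of the set of successors of $w$. We interpret the operators $g_\varphi$ in two ways.
\begin{itemize}
\item In $\mathfrak M_0$, every formula $g_\varphi(B_1,\dots,B_r)$ is false everywhere.
\item In $\mathfrak M_1$, it is false on $W$. It is true at $o$ if and only if, for every $w\in W$, the map $\varphi$ sends the vector of truth values of $B_1,\dots,B_r$ at $w$ to $c_0(w)$.
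\end{itemize}
In both structures the operators are functions on sets of points, so (RE) preserves validity. Under any valuation, modal formulas in the language of $\mathbf N$ that have the same content are true at the same points. Hence both structures validate $\mathbf N$ and $\mathbf K$, and therefore the fusion.

At $o$, the formula $C_1$ is false in $\mathfrak M_0$ and true in $\mathfrak M_1$. So the same holds for $I$. Variables and $\Box$-formulas have the same value at $o$ in both structures. Consequently some outermost modal subformula $g_\psi(D_1,\dots,D_r)$ occurs positively in $I$ and is true at $o$ in $\mathfrak M_1$. Let $d(\Sigma)\in\{0,1\}^r$ be the vector of truth values of $D_1,\dots,D_r$ at $w_\Sigma$. Then $\psi(d(\Sigma))=[\Sigma]$ for all $\Sigma$.

On $W$, each $D_l$ agrees with the formula of $\mathbf K$ obtained by replacing its $g$-subformulas with $\bot$, and this formula has no negative literals. By induction on its NNF, the truth of such a formula is preserved from $\nu$ to $\nu'$ when $\nu\subseteq\nu'$, and from $w_\Sigma$ to $w_{\Sigma'}$ when $\Sigma\preceq\Sigma'$. Hence the coordinatewise join $d$ of $d(\Sigma_1)$ and $d(\Sigma_2)$ lies below both $d(\Sigma_3)$ and $d(\Sigma_4)$. Since $\psi$ preserves order,
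\[
[\Sigma_1],[\Sigma_2]\le\psi(d)\le[\Sigma_3],[\Sigma_4].
\]
This contradicts Lemma \ref{lem:bowtie}.
\end{proof}

\section{Conclusion and Future Direction}

For fusions of consistent monotone logics, uniform Lyndon interpolation is settled agent by agent, including the forgetting of agents and of signed operators (Corollary \ref{cor:iff}). The same is true of Lyndon interpolation (Theorem \ref{thm:lip}). Uniform interpolation for $\mathbf{K_n}$, $\mathbf{KD_n}$ and $\mathbf{KT_n}$ is a special case (Corollary \ref{cor:kn}). Without monotonicity, both transfer theorems fail (Theorem \ref{thm:counter}).

We leave two questions open. The logic $\mathbf N$ has operators of unbounded arity, and we do not know whether transfer can fail for non-monotone logics with finitely many operators. We also do not know whether Corollary \ref{cor:size} is optimal. It gives doubly exponential interpolants when those of the components are singly exponential, and it would be interesting to find components for which this growth is necessary.

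\end{document}
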